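\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\eig}{eig}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\Pall}{\Psi_{\rm all}}
\newcommand{\Pspec}{\Psi_{\rm spec}}
\newcommand{\Pfrac}{\Psi_{\rm frac}}
\newcommand{\Ptilt}{\Psi_{\rm tilt}}
\newcommand{\odd}{\mathbf 1_{\{r\text{ odd}\}}}

\title{Exact Fidelity-Probe Design for the Local Task Variance\\
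in Quantum Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hay and Sharon divide \(B\) fidelity measurements among the eigendirections of
a task metric.  For a prior that is diagonal in this basis and a sufficiently
large budget, they show that arbitrary probes lower the local task variance by
only \(O(B^{-3})\).  We keep their local criterion and common per-shot
information, and characterize the optimum over all probe directions for every
positive-definite prior precision, every budget, and every limit on the number
of settings.  The main tool is an identity that decouples the joint design into
single-probe problems.  For a task of rank \(r\le B\), at most \(2r-1\) settings
attain the continuous relaxation exactly, and \(r+1\) suffice when
\(B\ge r(r-1)\).  For each diagonal prior and each budget, we find the exact
worst-case cost of spectral probes over all diagonal tasks.  For a fixed task we
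lower the asymptotic \(B^{-3}\) constant by a factor of at least eight, to a
value that is sharp for almost every spectrum.  If the prior correlates task and
nuisance coordinates, the spectral gap has order \(B^{-2}\), and an explicit
tilt of the probes restores \(O(B^{-3})\).  Finally, for smooth models with a
Gaussian prior of radius \(R\) and \(B\ge r\), the optimal fixed batch matches,
to first order as \(BR^4\to0\), the best quadratic Bayes risk of adaptive
two-outcome single-copy protocols.
\end{abstract}

\section{Introduction}

A calibrated quantum device is often examined for a few properties of its state.
If the experiment returns fidelities to chosen reference states, it spends two
resources: copies of the unknown state, and distinct reference states, or
settings.  Hay and Sharon \cite{hs} take the reference states from the
eigendirections of a task metric, which makes the allocation of copies simple.
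We ask what the best batch is when every direction is allowed, and exactly how
much the eigendirections give up.

In coordinates that whiten the Fubini--Study metric, a task of rank \(r\) is a
matrix \(Q=\diag(\lambda_1,\ldots,\lambda_r,0,\ldots,0)\).  Let \(\Lambda\) be
the prior precision in units of the per-shot information.  A batch that spends
\(N_i\) shots on the unit direction \(w_i\) has local task variance
\[
\Psi(M)=\Tr\{Q(\Lambda+M)^{-1}\},
\qquad M=\sum_iN_iw_iw_i^T.
\]
Write \(\Pspec(B)\) and \(\Pall(B)\) for its minima over eigendirections and
over all directions with \(B\) shots.  For \(\Lambda=\diag(a_1,\ldots,a_d)\), set
\begin{equation}
L=\sum_{j\le r}\lambda_j^{1/2},\qquad
H=\sum_{j\le r}\lambda_j^{-1/2},\qquad
\tau=B+\sum_{j\le r}a_j.
\label{eq:constants}
\end{equation}
The comparison theorem of \cite[Theorem 3.15]{hs} states that
\begin{equation}
\Pspec(B)-\Pall(B)\le\frac{2L^3H}{\tau^3}
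\quad\text{if}\quad
\frac{\tau\sqrt{\lambda_j}}{L}\ge\max\{a_j+1,2\}\ \text{ for all }j\le r.
\label{eq:hs}
\end{equation}
The condition forces even the weakest task direction to be measured, and it
fails in the Schmidt-spectrum experiments of \cite{hs}.  The theorem also leaves
\(\Pall\) undetermined, excludes correlated priors, and does not compare batches
with the same number of settings.

We address these four points through one matrix identity.  Once the eigenvalues
of \(M\) are fixed, the best joint design has the same value as \(r\) separate
single-probe experiments, one for each vector of a suitable orthonormal basis of
the output space.  This holds whether or not \(\Lambda\) and \(Q\) commute.
Majorization then describes which eigenvalues are available with \(B\) shots and
\(K\) settings.  With the optimum known, the cost of the spectral restriction
can be computed exactly.  For example, if \(\Lambda=aI_d\), the largest value of
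\(\Pspec(B)/\Pall(B)\) over all tasks is
\[
1+\frac{(d-1)(\sqrt{a+1}-\sqrt a)^2}{B}+O(B^{-2}).
\]
The relative rate \(B^{-2}\) implied by \eqref{eq:hs} is therefore not uniform
in the task.

The criterion \(\Psi\) belongs to Bayesian linear design, whose approximate
theory is due to Chaloner \cite{chaloner} and El-Krunz and Studden
\cite{elkrunz}.  The closest exact results concern criteria that depend only on
the eigenvalues of \(\Lambda+M\).  They are the optimal frame completions of
\cite{mrs,fmp} and the spectral designs of Kleywegt, Milz, Singh, and Xie
\cite{kmsx}, and they cover the full-state task \(Q=I\).  We borrow their use of
the Schur--Horn theorem, but a general \(Q\) breaks the invariance behind their
lower bounds.  Weighted criteria occur in training-sequence design, with closed
forms under structural assumptions \cite{katselis}.  The commuting case of our
identity can also be deduced from a recent preprint on the Marcus--de Oliveira
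conjecture \cite{mdo}; see Remark~\ref{rem:mdo}.  General efficiency bounds for
rounded designs appear in \cite{pr,ilw}.  Our adaptive lower bound follows the
van Trees method of \cite{gl,gm}.

Items 1--3 below concern the local criterion with common per-shot information.
\begin{enumerate}
\item We characterize the optimum over all probes for every prior, budget, and
setting limit (Theorem~\ref{thm:exact}).  For \(B\ge r\),
Algorithm~\ref{alg:exact} has zero gap and uses at most \(2r-1\) settings.
\item For diagonal priors we determine the worst-case value of
\(\Pspec(B)/\Pall(B)\) at every budget (Theorem~\ref{thm:worst}), and the
asymptotic constant in \eqref{eq:hs} for almost every spectrum
(Theorem~\ref{thm:fixed}).
\item For correlated priors we find the \(B^{-2}\) term of the spectral gap and
remove it with a tilted greedy design (Theorem~\ref{thm:correlated}).
\item For smooth models and Gaussian priors we bound the exact binomial Bayes
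risk on both sides by the local criterion, and compare fixed batches with
adaptive two-outcome protocols (Theorem~\ref{thm:bayes}).
\end{enumerate}

\section{Probe Batches and Information Matrices}

This section sets up the design problem of \cite{hs} with an explicit limit on
the number of settings.  It then identifies the information matrices that such
batches can produce.

\subsection{The local design problem}

Let \(b\mapsto\psi(b)\), \(b\in\R^d\), be a normalized pure-state model with
pullback Fubini--Study metric \(G(b)\).  We use coordinates in which \(G(0)=I\)
and \(Q\) is diagonal, with positive entries \(\lambda_1,\ldots,\lambda_r\) and
\(r\ge1\).  For a unit vector \(w\), let \(\chi_w\) be the component of
\(\partial_w\psi(0)\) orthogonal to \(\psi(0)\).  The probe of radius \(\rho\) is
\[
\phi(\rho,w)=\cos\rho\,\psi(0)+\sin\rho\,\chi_w.
\]
One shot has Fisher information \(\nu ww^T\) at \(b=0\), where \(\nu>0\) does not
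depend on \(w\) and equals \(4\) for direct readout
\cite[Proposition 3.4]{hs}.  Given a prior precision \(\Lambda_0\succ0\), we put
\(\Lambda=\Lambda_0/\nu\).  Our \(\Psi\) is thus \(\nu\) times the surrogate of
\cite{hs}, and ratios are unchanged.

\begin{definition}[Design with limited settings]
Let \(1\le K\le B\) be integers.  A \((B,K)\)-batch consists of unit vectors
\(w_1,\ldots,w_K\) and counts \(N\in\Z_{\ge0}^K\) with sum \(B\).  Its
information matrix is \(M=\sum_iN_iw_iw_i^T\).  Let \(\Pall(B,K)\) be the minimum
of \(\Psi(M)\) over these batches, and let \(\Pspec(B,K)\) be the minimum when
each \(w_i\) is one of the coordinate vectors \(e_1,\ldots,e_r\).  We omit \(K\)
when \(K=B\), since the limit is then vacuous.  The continuous relaxation is
\[
\Pfrac(B)=\min\{\Psi(M):M\succeq0,\ \Tr M=B\}.
\]
\end{definition}

Two applications of Cauchy--Schwarz give, for every \(P\succ0\),
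\begin{equation}
\sum_{j\le r}\lambda_j(P^{-1})_{jj}
\ge\sum_{j\le r}\frac{\lambda_j}{P_{jj}}
\ge\frac{L^2}{\sum_{j\le r}P_{jj}}.
\label{eq:cs}
\end{equation}
For diagonal \(\Lambda\), the first inequality shows that \(\Pfrac(B)\) is the
fractional spectral value of \cite{hs}.  That is, it is the minimum of
\(\sum_j\lambda_j/(a_j+s_j)\) over \(s\in\R_+^r\) with sum \(B\).  The unique
minimizer is the water-filling vector \(s_j^\star=(c\sqrt{\lambda_j}-a_j)_+\),
with \(c\) fixed by the budget.

\subsection{From information matrices to probes}

For nonnegative vectors with equal sums, padded by zeros if necessary, write
\(x\succ y\) when the sum of the \(p\) largest entries of \(x\) is at least the
corresponding sum for \(y\), for every \(p\).  Let \(\beta(B,K)\) be the balanced
count vector: it has \(K\) entries, each \(\lfloor B/K\rfloor\) or
\(\lceil B/K\rceil\), and sum \(B\).

The Schur--Horn theorem \cite{horn} says that a real symmetric matrix with
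eigenvalues \(x\) and diagonal \(y\) exists exactly when \(x\succ y\).  The next
statement is its standard consequence for frames (see \cite{fmp}), applied to
integer counts.

\begin{proposition}[Realizable information]
\label{prop:realize}
A matrix \(M\succeq0\) is the information matrix of a \((B,K)\)-batch if and only
if \(\eig(M)\succ\beta(B,K)\).  The counts can then be taken to be
\(\beta(B,K)\).
\end{proposition}

\begin{proof}
Given a batch, let \(W\) have columns \(\sqrt{N_i}\,w_i\).  Then \(W^TW\) has
diagonal \(N\) and the same nonzero eigenvalues as \(M=WW^T\), so
\(\eig(M)\succ N\).  Moving one shot from a count to another that is smaller by
at least two lowers \(N\) in the majorization order.  Repeating this gives
\(N\succ\beta(B,K)\).

Conversely, majorization forces \(M\) to have rank at most \(K\), so \(M=WW^T\)
with \(W\in\R^{d\times K}\).  Choose an orthogonal \(O\) such that \(O^TW^TWO\)
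has diagonal \(\beta(B,K)\).  The normalized columns of \(WO\) are the required
directions.
\end{proof}

\section{Exact Design over All Probes}

Proposition~\ref{prop:realize} constrains only the eigenvalues of \(M\).  We
therefore optimize the eigenvectors first and the eigenvalues afterwards.

\subsection{Decoupling into single-probe problems}

Consider a scalar output \(q^Tb\) and \(m\) shots.  If \(w\) is the unit vector
along \(y=(\Lambda+mI)^{-1}q\), then \((\Lambda+mww^T)y=q\).  This one probe
gives variance \(q^T(\Lambda+mI)^{-1}q\), which is optimal because every
\(m\)-shot batch has \(M\preceq mI\).  One-point optima of this kind are
familiar from Bayesian \(c\)-optimal design \cite{chaloner,elkrunz}.

For the full task, let
\(J=[\diag(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_r})\ \ 0]\in\R^{r\times d}\),
so that \(Q=J^TJ\), and define
\[
V(m)=J(\Lambda+mI)^{-1}J^T,\qquad m\ge0.
\]
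Then \(u^TV(m)u\) is the best \(m\)-shot variance of the output component
\(u^TJb\).  In a joint design, each component may also benefit from the shots
spent on the others.  The following theorem shows that a rotation of the output
space accounts for all of this benefit.

\begin{theorem}[Exact decoupling]
\label{thm:decouple}
Let \(\Lambda\succ0\) and \(m_1\ge\cdots\ge m_d\ge0\).  Then
\begin{equation}
\min_{M=M^T,\ \eig(M)=m}\Psi(M)
=\min_{U\in O(r)}\sum_{k=1}^ru_k^TV(m_k)u_k,
\label{eq:decouple}
\end{equation}
where \(u_1,\ldots,u_r\) are the columns of the orthogonal matrix \(U\).
\end{theorem}

\begin{proof}
We first show that every admissible \(M\) has \(\Psi(M)\) at least the right
side.  By continuity we may assume \(m_d>0\).  Put \(C=(\Lambda+M)^{-1}\) and
\(X=MCJ^T\).  Let \(u_1,\ldots,u_r\) be right singular vectors of \(X\), so that
\(x_k:=Xu_k=\sigma_kz_k\) with orthonormal \(z_k\) and
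\(\sigma_1\ge\cdots\ge\sigma_r\ge\sigma_{r+1}:=0\).  Set \(q_k=J^Tu_k\).  Since
\(x_k=MCq_k\) and \(q_k-x_k=\Lambda Cq_k\),
\begin{equation}
\Psi(M)=\sum_kq_k^TC(\Lambda+M)Cq_k
=\sum_k\bigl\{(q_k-x_k)^T\Lambda^{-1}(q_k-x_k)+x_k^TM^{-1}x_k\bigr\}.
\label{eq:split}
\end{equation}
Ky Fan's minimum principle \cite{bhatia} gives
\(\sum_{k\le p}z_k^TM^{-1}z_k\ge\sum_{k\le p}1/m_k\) for each \(p\le r\).
Multiplying by \(\sigma_p^2-\sigma_{p+1}^2\) and summing over \(p\) yields
\begin{equation}
\sum_kx_k^TM^{-1}x_k\ge\sum_k\norm{x_k}^2/m_k.
\label{eq:fan}
\end{equation}
We now use the variational bound for parallel sums \cite{ad}.  With
\(y_k=(\Lambda+m_kI)^{-1}q_k\), completing squares gives
\begin{align*}
(q_k-x_k)^T\Lambda^{-1}(q_k-x_k)&\ge2y_k^T(q_k-x_k)-y_k^T\Lambda y_k,\\
\norm{x_k}^2/m_k&\ge2y_k^Tx_k-m_k\norm{y_k}^2.
\end{align*}
The right sides add to \(q_k^Ty_k=u_k^TV(m_k)u_k\).  Together with
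\eqref{eq:split} and \eqref{eq:fan}, this proves the lower bound.

For attainment, allow \(m_d=0\), let \(U\) minimize the right side of
\eqref{eq:decouple}, and define \(q_k\) and \(y_k\) from this \(U\) by the same
formulas.  Each \(y_k\) is nonzero because \(J^T\) is injective.  Rotating the
\(u_k\) within a group of equal \(m_k\) preserves the objective, so we may assume
that the \(y_k\) in each group are orthogonal.  For indices \(i,k\) in different
groups, stationarity under a rotation of the pair \((u_i,u_k)\) gives
\[
0=u_i^T\{V(m_i)-V(m_k)\}u_k=(m_k-m_i)\,y_i^Ty_k,
\]
where the second equality is the resolvent identity.  Hence
\(y_1,\ldots,y_r\) are mutually orthogonal.  Choose a symmetric \(M\) with
\(My_k=m_ky_k\) and with eigenvalues \(m_{r+1},\ldots,m_d\) on the orthogonal
complement.  Then \((\Lambda+M)y_k=q_k\), so
\(\Psi(M)=\sum_kq_k^Ty_k=\sum_ku_k^TV(m_k)u_k\).
\end{proof}

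\subsection{The optimum for every budget and setting limit}

Combining decoupling with realizability removes both the probe directions and
the integrality constraint from the problem.

\begin{theorem}[Optimum over all probes]
\label{thm:exact}
For every \(\Lambda\succ0\) and \(1\le K\le B\),
\begin{equation}
\Pall(B,K)=
\min_{\substack{s\in\R_+^r\\ s\succ\beta(B,K)}}\ \min_{U\in O(r)}\
\sum_{k=1}^ru_k^TV(s_k)u_k,
\label{eq:exact}
\end{equation}
and some optimal batch has counts \(\beta(B,K)\).  If
\(\Lambda=\diag(a_1,\ldots,a_d)\), then
\begin{equation}
\Pall(B,K)=
\min_{\substack{s\in\R_+^r\\ s\succ\beta(B,K)}}\
\sum_{j=1}^r\frac{\lambda_j}{a_j+s_j}.
\label{eq:exact-diagonal}
\end{equation}
\end{theorem}

\begin{proof}
Let the matrix of a batch have eigenvalues \(m_1\ge\cdots\ge m_d\), and put
\(s=(m_1+\sum_{k>r}m_k,\,m_2,\ldots,m_r)\).  Then \(s\succ m\succ\beta(B,K)\) and
\(V(s_1)\preceq V(m_1)\).  Theorem~\ref{thm:decouple} shows that the value of the
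batch is at least the right side of \eqref{eq:exact}.  Conversely, for any
feasible \(s\), that theorem supplies a matrix with eigenvalues
\((s,0,\ldots,0)\) whose value is the inner minimum.
Proposition~\ref{prop:realize} realizes it with balanced counts.

For diagonal \(\Lambda\), the inner objective is
\(\sum_{j,k}U_{jk}^2\lambda_j/(a_j+s_k)\).  The matrix \((U_{jk}^2)\) is doubly
stochastic, hence a convex combination of permutation matrices by Birkhoff's
theorem \cite{bhatia}.  The minimum is therefore attained at a permutation.
Since the constraint on \(s\) is permutation invariant,
\eqref{eq:exact-diagonal} follows.
\end{proof}

\begin{remark}[The commuting case]
\label{rem:mdo}
The preprint \cite{mdo} shows, for normal matrices \(X,Y\) with one spectrum on a
line or circle, that \(\det(X+Y)\) lies in the convex hull of the products
obtained by matching their eigenvalues.  Taking \(X=\Lambda+\mathrm i\epsilon Q\),
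\(Y=M\), and \(\epsilon\to0\) gives another route to the optimality of a
permutation.  We do not use that result.  The matrix \(X\) is normal only when
\(\Lambda\) and \(Q\) commute, which Theorem~\ref{thm:decouple} does not require.
\end{remark}

With one direction per shot and \(B\ge d\), the relaxation is known to be
attainable \cite[Corollary 1.3]{kmsx}.  Far fewer settings are enough.

\begin{corollary}[Zero gap with few settings]
\label{cor:zero}
Let \(\Lambda\succ0\) and \(B\ge r\), and put
\(K_0=\lceil B/\lfloor B/r\rfloor\rceil\).  Then
\[
\Pall(B,K_0)=\Pall(B)=\Pfrac(B).
\]
Here \(K_0\le2r-1\), and \(K_0\le r+1\) if \(B\ge r(r-1)\).  For \(Q=I_r\) and
\(\Lambda=aI_r\), no smaller number of settings attains \(\Pfrac(B)\).

For diagonal \(\Lambda\) and any \(1\le K\le B\), we have
\(\Pall(B,K)=\Pfrac(B)\) if and only if \(s^\star\succ\beta(B,K)\).  If
\(\lambda_1,\ldots,\lambda_r\) are not all equal, this holds with \(K=r\) for all
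large \(B\).
\end{corollary}

\begin{proof}
Since \(V\) is strictly decreasing, the passage from \(m\) to \(s\) in the last
proof shows that every minimizer \(M\) of the relaxation has rank at most \(r\).
Thus \(\eig(M)\) majorizes the vector with \(r\) entries \(B/r\).  That vector
majorizes \(\beta(B,K)\) exactly when \(\lceil B/K\rceil\le B/r\), that is, when
\(K\ge K_0\).  Proposition~\ref{prop:realize} gives the equalities.  Writing
\(B=pr+t\) with \(p\ge1\) and \(0\le t<r\), we have \(K_0=r+\lceil t/p\rceil\),
which gives both bounds.  For \(Q=I_r\) and \(\Lambda=aI_r\), the only minimizer
is \((B/r)I_r\), so \(K_0\) settings are necessary.

The diagonal criterion follows from \eqref{eq:exact-diagonal} and the uniqueness
of \(s^\star\).  Finally, \(s_j^\star/B\to\sqrt{\lambda_j}/L\).  If this limit is
not constant in \(j\), its \(p\) largest entries sum to more than \(p/r\) for
\(1\le p<r\), whereas each entry of \(\beta(B,r)/B\) tends to \(1/r\).
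\end{proof}

\begin{algorithm}[Exact balanced fidelity design]
\label{alg:exact}
\textbf{Input.} Task \(Q\), prior precision \(\Lambda\), radius \(\rho\), and
budget \(B\ge r\).
\begin{enumerate}
\item Find a minimizer \(M\) of the convex problem defining \(\Pfrac(B)\).  For
diagonal \(\Lambda\), take \(M=\diag(s^\star,0)\).
\item Find the least \(K\) with \(\eig(M)\succ\beta(B,K)\).  It is at most
\(K_0\).
\item Factor \(M=\sum_{i\le K}\beta_i(B,K)\,w_iw_i^T\) as in
Proposition~\ref{prop:realize}.
\end{enumerate}
\textbf{Output.} The probes \(\phi(\rho,w_i)\) with counts \(\beta_i(B,K)\).
\end{algorithm}

For smaller budgets or setting limits, \eqref{eq:exact} remains exact.  It is
then generally nonconvex, and we make no claim about the cost of evaluating it.

\section{The Cost of the Spectral Restriction}

We now compare spectral batches with the optimum.  We first fix a diagonal prior
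and maximize the ratio over tasks.  We then fix the task and let the budget grow,
for diagonal and for correlated priors.

\subsection{The worst task at every budget}

Fix \(\Lambda=\diag(a_1,\ldots,a_d)\) and let \(h(t)=\sqrt{t(t+1)}\).  Let
\(S\subseteq\{1,\ldots,d\}\) have size \(k\) with \(1\le k\le B\), and let
\(j_S\in S\) index a largest \(a_j\) in \(S\).  For integers \(0\le i\le k\),
define
\begin{gather*}
\tau_S=B+\sum_{j\in S}a_j,\qquad
D(S,i)=h(a_{j_S}+B-i)+\sum_{j\in S\setminus\{j_S\}}h(a_j),\\
\gamma(S,i)=\frac{\tau_S(\tau_S+k-2i)}{D(S,i)^2}.
\end{gather*}

\begin{theorem}[Exact worst-case cost]
\label{thm:worst}
Let \(\Lambda\succ0\) be diagonal and \(1\le K\le B\).  For every nonzero
diagonal \(Q\succeq0\), with its positive entries in any positions,
\begin{equation}
\frac{\Pspec(B,K)}{\Pall(B,K)}\le
\Gamma(B,K):=\max_{1\le|S|\le K}\ \max_{|S|/2\le i\le|S|}\gamma(S,i).
\label{eq:worst}
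\end{equation}
Some such \(Q\) gives equality if \(K=B\).  If \(\Lambda=aI\), some such \(Q\)
gives equality for each \(K\).
\end{theorem}

\begin{proof}
For a pair \((S,i)\), write \(t_{j_S}=a_{j_S}+B-i\) and \(t_j=a_j\) for the other
\(j\in S\).  Then \(D(S,i)=\sum_Sh(t_j)\) and \(\sum_St_j=\tau_S-i\).  With
\(\omega=k-2i\), it follows that
\begin{equation}
D(S,i)=\tau_S+\frac\omega2-\eta,\qquad
\eta:=\sum_{j\in S}\Bigl\{t_j+\frac12-h(t_j)\Bigr\}>0.
\label{eq:eta}
\end{equation}
For a singleton \(S\) we have \(\gamma(S,0)=\gamma(S,1)=1\), so
\(\Gamma:=\Gamma(B,K)\ge1\).

\emph{Step 1: \(\gamma(S,i)\le\Gamma\) also when \(i<k/2\).}
It suffices to show \(\gamma(S,i)\le\gamma(S,i+1)\) when \(\omega\ge1\) and
\(k\ge2\).  Put \(D=D(S,i)\).  Since \(h'\ge1\), we have \(0<D(S,i+1)\le D-1\).
It is therefore enough that \((1-1/D)^2\le1-2/(\tau_S+\omega)\).  By
\eqref{eq:eta}, this is equivalent to
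\[
\eta+\frac{\omega-1}2\ge\frac1{4D-2}.
\]
Because \(D>1\), the inequality holds for \(\omega\ge2\).  If \(\omega=1\), then
\(k\ge3\).  Moreover,
\[
t+\frac12-h(t)=\frac1{4t+2+4h(t)}\ge\frac1{8h(t)+2}.
\]
Cauchy--Schwarz on three indices of \(S\) gives
\(\eta\ge9/(8D+6)\ge1/(4D-2)\).

\emph{Step 2: the upper bound.}
Let \(s\) minimize \eqref{eq:exact-diagonal}, and let \(T\) be its support.
Majorization gives \(|T|\le K\).  Let \(n\) be a best integer allocation of \(B\)
shots to the coordinates in \(T\), and put \(x_j=a_j+n_j\).  Coordinates outside
\(T\) contribute equally to both designs, so it suffices to prove
\begin{equation}
\sum_{j\in T}\frac{\lambda_j}{x_j}\le\Gamma\sum_{j\in T}\frac{\lambda_j}{a_j+s_j}.
\label{eq:linear}
\end{equation}
Scale \(Q\) so that the largest marginal gain
\(\max_T\lambda_j/\{x_j(x_j+1)\}\) is one.  Moving a shot cannot improve \(n\).
Hence \((\lambda_j)_{j\in T}\) lies in the box
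\[
x_j(x_j-1)\le\lambda_j\le x_j(x_j+1)\quad(n_j\ge1),\qquad
0\le\lambda_j\le x_j(x_j+1)\quad(n_j=0).
\]
With \(n\) and \(s\) held fixed, \eqref{eq:linear} is linear in \(\lambda\).  We
need only check it at the vertices of this box.

At a vertex, let \(S=\{j\in T:\lambda_j>0\}\).  This set contains the support of
\(n\), so \(\sum_Sx_j=\tau_S\).  Let \(i\) be the number of \(j\in S\) at the
lower endpoint.  Put \(p_j=n_j-1\) for these indices and \(p_j=n_j\) for the
others in \(S\).  Then \(p_j\ge0\), \(\sum_Sp_j=B-i\), and
\(\lambda_j=h(a_j+p_j)^2\).  The left side of \eqref{eq:linear} equals
\(\tau_S+k-2i\).  On the right, Cauchy--Schwarz gives
\[
\sum_{j\in S}\frac{\lambda_j}{a_j+s_j}
\ge\frac1{\tau_S}\Bigl\{\sum_{j\in S}h(a_j+p_j)\Bigr\}^2
\ge\frac{D(S,i)^2}{\tau_S}.
\]
The last inequality uses the concavity of \(h\) twice.  The sum is minimized over
the simplex \(\sum_Sp_j=B-i\) at a vertex, and the increment \(h(a+B-i)-h(a)\) is
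smallest at the largest \(a\).  Now \eqref{eq:linear} follows from
\(\gamma(S,i)\le\Gamma\).

\emph{Step 3: attainment.}
Let \((S,i)\) attain the maximum in \eqref{eq:worst}.  Take
\(\lambda_j=t_j(t_j+1)\) on \(S\) and \(\lambda_j=0\) elsewhere.  For any integer
allocation, \(x_j-t_j\) is an integer, so \((x_j-t_j)(x_j-t_j-1)\ge0\).
Equivalently, \(\lambda_j/x_j\ge2t_j+1-x_j\).  Summing over \(S\) gives
\[
\Pspec(B,K)\ge\tau_S+k-2i.
\]
Put \(c=\tau_S/D(S,i)\) and \(s_j=ch(t_j)-a_j\) on \(S\).  Since \(\omega\le0\),
\eqref{eq:eta} gives \(c\ge1\), so \(s_j\ge0\).  Also \(\sum_Ss_j=B\) and
\(\sum_S\lambda_j/(a_j+s_j)=D(S,i)^2/\tau_S\).  By \eqref{eq:exact-diagonal}, it
remains to verify \(s\succ\beta(B,K)\).

If \(K=B\), this holds because \(s\) has at most \(B\) nonzero entries.  It is
also clear for \(k=1\).  Suppose that \(\Lambda=aI\) and \(k\ge2\).  The entries
with \(j\ne j_S\) share the value \(ch(a)-a\).  If this value exceeded one, then
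\(ch(t_j)>t_j+1\) for every \(j\in S\), because \(h(t)/(t+1)\) is increasing.
Summation would give \(\tau_S>\tau_S-i+k\), which is false.  Hence
\(s\succ(B-k+1,1,\ldots,1)\succ\beta(B,K)\).
\end{proof}

Two simpler bounds are convenient in practice.  The first uses the upward
rounding of \cite{pr}.  Both apply under a setting limit because
\eqref{eq:exact-diagonal} provides a vector with at most \(K\) nonzero entries to
round.

\begin{corollary}[Bounds independent of the task spectrum]
\label{cor:uniform}
Let \(\Lambda\) be diagonal with all \(a_j\ge a>0\), and put \(k=\min\{K,r\}\).
For all \(1\le K\le B\),
\[
\frac{\Pspec(B,K)}{\Pall(B,K)}
\le\min\left\{\frac B{B-k+1},\ 1+\frac1{4a(a+1)}\right\}.
\]
The first term is the best bound valid for all diagonal priors.  For fixed
\(\Lambda=aI_d\) and \(B\to\infty\),
\[
\max_Q\frac{\Pspec(B)}{\Pall(B)}
=1+\frac{(d-1)(\sqrt{a+1}-\sqrt a)^2}{B}+O(B^{-2}).
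\]
\end{corollary}

\begin{proof}
Let \(s\) minimize \eqref{eq:exact-diagonal}, and put \(\theta=(B-k+1)/B\).  The
integers \(n_j=\lceil\theta s_j\rceil\) have the same support as \(s\) and sum to
less than \(\theta B+k=B+1\).  They satisfy \(a_j+n_j\ge\theta(a_j+s_j)\).
Assigning any unused shots within the support proves the first bound.

For the second, let \(f_j\) be the fractional part of \(s_j\).  The slice of the
unit cube with a given integer coordinate sum has only \(0\)--\(1\) vertices.
There is thus a random allocation \(n\) with sum \(B\), mean \(s\), and
\(n_j\in\{\lfloor s_j\rfloor,\lceil s_j\rceil\}\).  With \(x_j=a_j+s_j\),
\begin{equation}
\E\frac1{a_j+n_j}
=\frac1{x_j}\left\{1+\frac{f_j(1-f_j)}{(x_j-f_j)(x_j+1-f_j)}\right\}.
\label{eq:round}
\end{equation}
The bound follows from \(f_j(1-f_j)\le1/4\) and \(x_j-f_j\ge a\).

Now let \(\Lambda=aI\).  For \(|S|=k\ge2\), we have
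\(\gamma(S,k-1)\to B/(B-k+1)\) as \(a\to0\), so Theorem~\ref{thm:worst} gives
sharpness; for \(k=1\) the bound is one.  For fixed \(a\), \eqref{eq:eta} gives
\(\gamma(S,i)=1+2\eta/B+O(B^{-2})\), where
\(2\eta=(|S|-1)(\sqrt{a+1}-\sqrt a)^2+O(B^{-1})\).  Maximizing over \(S\) proves
the expansion.
\end{proof}

\subsection{The sharp constant for a fixed task}

The extremal task above depends on \(B\).  For a fixed generic task, the rate in
\eqref{eq:hs} is the true one, and we can identify its constant.

\begin{theorem}[Sharp large-budget cost]
\label{thm:fixed}
Fix \(Q\) and a diagonal \(\Lambda\succ0\), and use the notation
\eqref{eq:constants}.  Under the condition in \eqref{eq:hs},
\[
\Pall(B)=\frac{L^2}\tau,\qquad
\Pspec(B)-\Pall(B)\le\frac4{13}\,\frac{L^3H}{\tau^3}.
\]
Moreover,
\begin{equation}
\limsup_{B\to\infty}\ \tau^3\{\Pspec(B)-\Pall(B)\}
\le\frac{L^2}4\bigl(LH-\odd\bigr),
\label{eq:limsup}
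\end{equation}
with equality whenever \(\sqrt{\lambda_1},\ldots,\sqrt{\lambda_r}\) are linearly
independent over \(\mathbb Q\).
\end{theorem}

\begin{proof}
Put \(\ell_j=\sqrt{\lambda_j}\) and \(c=\tau/L\).  The condition gives
\(s_j^\star=c\ell_j-a_j\ge1\).  Hence \(B\ge r\), and Corollary~\ref{cor:zero}
gives \(\Pall(B)=\Pfrac(B)=L^2/\tau\).  For \(x\ge1\) and \(g=1-2f\),
\[
(x-f)(x+1-f)-(4x^2-3)f(1-f)=\tfrac12(xg+1)^2+\tfrac12g^2(x^2-1)\ge0.
\]
Apply \eqref{eq:round} with \(x_j=c\ell_j\ge2\).  The gap is at most
\[
\sum_j\frac{\lambda_j}{x_j(4x_j^2-3)}
\le\frac4{13}\sum_j\frac{\lambda_j}{x_j^3}=\frac{4H}{13c^3}.
\]

For \eqref{eq:limsup} we start from the expansion used in \cite{hs}.  An
allocation \(n\) with \(\delta=n-s^\star\) satisfies
\begin{equation}
c^3\Bigl\{\sum_j\frac{\lambda_j}{a_j+n_j}-\frac{L^2}\tau\Bigr\}
=\sum_j\frac{\delta_j^2}{\ell_j+\delta_j/c}.
\label{eq:remainder}
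\end{equation}
For \(s\in\R^r\) with integer sum, define
\[
F(s)=\min\Bigl\{\sum_j(n_j-s_j)^2/\ell_j:\ n\in\Z^r,\ \sum_jn_j=\sum_js_j\Bigr\}.
\]
The denominators in \eqref{eq:remainder} lie in \((0,L]\), so its minimizers have
\(\delta=O(1)\).  The minimizers defining \(F(s^\star)\) also have
\(\delta=O(1)\), and so are nonnegative allocations for large \(B\).  Therefore
\[
c^3\{\Pspec(B)-\Pall(B)\}=F(s^\star)+O(B^{-1}).
\]

We next maximize \(F\).  A feasible \(n\), with \(\delta=n-s\), attains \(F(s)\)
if and only if some \(\theta\in\R\) satisfies
\[
(2\delta_j-1)/\ell_j\le\theta\le(2\delta_j+1)/\ell_j\qquad\text{for all }j.
\]
Necessity follows by moving one unit between two coordinates.  For sufficiency,
each \(n_j\) then minimizes \(\delta_j^2/\ell_j-\theta\delta_j\) over \(\Z\).
Set \(z_j=2\delta_j-\theta\ell_j\in[-1,1]\).  Since \(\sum_j\delta_j=0\), we have
\(\theta=-\sum_jz_j/L\) and
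\[
4F(s)=4\sum_j\frac{\delta_j^2}{\ell_j}
=\sum_j\frac{z_j^2}{\ell_j}-\frac1L\Bigl(\sum_jz_j\Bigr)^2.
\]
Every \(z\in[-1,1]^r\) occurs: define \(\theta\) and \(\delta\) by these formulas
and take \(n=0\), \(s=-\delta\).  The quadratic form is positive semidefinite, so
its maximum on the cube is at a sign vector.  This gives
\(4\max F=H-\odd/L\), which proves \eqref{eq:limsup}.

Finally, \(F\) is continuous and \(\Z^r\)-periodic, so it depends only on
\((s_1,\ldots,s_{r-1})\) modulo one.  For large \(B\), \(s_j^\star\) equals
\(B\ell_j/L\) plus a constant.  If the \(\ell_j\) are rationally independent, so
are \(1,\ell_1/L,\ldots,\ell_{r-1}/L\).  By Kronecker's theorem, every tail of
the sequence \((s_1^\star,\ldots,s_{r-1}^\star)\) is then dense modulo one, and
equality follows.
\end{proof}

For equal weights, the value of \(\max F\) is the classical squared covering
radius of the lattice \(A_{r-1}\) \cite{cs}.

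\subsection{Correlated priors}

Now let \(\Lambda\succ0\) be arbitrary.  Partition it into blocks
\(\Lambda_{\rm tt},\Lambda_{\rm tn},\Lambda_{\rm nt},\Lambda_{\rm nn}\) according
to the task coordinates \(j\le r\) and the nuisance coordinates \(j>r\).  Put
\[
\kappa=\Tr(\Lambda_{\rm tn}\Lambda_{\rm nn}^{-1}\Lambda_{\rm nt}),
\]
with \(\kappa=0\) if \(r=d\).  Thus \(\kappa>0\) exactly when the prior
correlates the two groups.

Taking \(U=I\) in \eqref{eq:exact} suggests a small change to the greedy rule of
\cite{hs}.  Start from \(n=0\), and give each successive shot to an index
maximizing \(V_{jj}(n_j)-V_{jj}(n_j+1)\).  After \(B\) steps, spend \(n_j\) shots
on the unit vector \(w_j\) along \((\Lambda+n_jI)^{-1}e_j\).  This tilted batch
uses at most \(r\) settings and reduces to the spectral batch for diagonal
\(\Lambda\).  Denote its value by \(\Ptilt(B)\).

\begin{theorem}[Cost under an arbitrary prior]
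\label{thm:correlated}
For fixed \(Q\) and \(\Lambda\succ0\), as \(B\to\infty\),
\[
\Pspec(B)-\Pall(B)=\frac{\kappa L^2}{B^2}+O(B^{-3}),\qquad
\Ptilt(B)-\Pall(B)=O(B^{-3}).
\]
\end{theorem}

\begin{proof}
If \(P\) is fixed and \(N\) is diagonal with all diagonal entries of order \(B\),
the Neumann series gives
\begin{equation}
\{(P+N)^{-1}\}_{jj}=(P_{jj}+N_{jj})^{-1}+O(B^{-3}).
\label{eq:neumann}
\end{equation}
For fixed \(a_1,\ldots,a_r>0\), rounding \(s^\star\) in \eqref{eq:remainder}
gives an allocation with all \(n_j\) of order \(B\) and
\begin{equation}
\sum_{j\le r}\frac{\lambda_j}{a_j+n_j}=\frac{L^2}{B+\sum_{j\le r}a_j}+O(B^{-3}).
\label{eq:rounded}
\end{equation}

The tilted batch has \(M\succeq n_jw_jw_j^T\) for each \(j\).  The single-probe
calculation therefore gives \(\Ptilt(B)\le\sum_jV_{jj}(n_j)\).  Each \(V_{jj}\)
is convex and decreasing, so the greedy rule selects the \(B\) largest marginal
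gains and minimizes this sum.  Compare it with the allocation in
\eqref{eq:rounded} for \(a_j=\Lambda_{jj}\), using \eqref{eq:neumann} with
\(N=n_jI\).  Together with \eqref{eq:cs}, this yields
\[
\frac{L^2}{B+\Tr\Lambda_{\rm tt}}\le\Pall(B)\le\Ptilt(B)
\le\frac{L^2}{B+\Tr\Lambda_{\rm tt}}+O(B^{-3}).
\]

For a spectral batch, the task block of \((\Lambda+M)^{-1}\) is
\((P+\diag n)^{-1}\), where
\(P=\Lambda_{\rm tt}-\Lambda_{\rm tn}\Lambda_{\rm nn}^{-1}\Lambda_{\rm nt}\succ0\).
Inequality \eqref{eq:cs} bounds its value from below.  Equations
\eqref{eq:neumann} and \eqref{eq:rounded}, with \(a_j=P_{jj}\), give a matching
allocation.  Hence
\[
\Pspec(B)=\frac{L^2}{B+\Tr\Lambda_{\rm tt}-\kappa}+O(B^{-3}),
\]
and subtraction completes the proof.
\end{proof}

\section{Exact Bayes Risk and Feedback}

The preceding results concern the local criterion.  We now bound its distance
from the Bayes risk of the binomial experiment, uniformly over batches.  The same
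argument limits what feedback can gain.

\begin{assumption}[Smooth model and Gaussian prior]
\label{ass:smooth}
The model \(\psi\) is twice continuously differentiable on \(\R^d\), with bounded
first and second derivatives.  The prior is \(N(0,\Lambda_0^{-1})\), with radius
\(R=(\Tr\Lambda_0^{-1})^{1/2}\).  Batches use direct readout at \(\rho=\pi/4\),
so \(\Lambda_0=4\Lambda\).
\end{assumption}

To match the units of \(\Psi\), let \(\mathfrak R\) be four times the Bayes risk
of a batch under the loss \((\widehat b-b)^TQ(\widehat b-b)\).  Let
\(\mathfrak R_{\rm ad}(B)\) be the infimum of the same quantity over protocols
that apply a two-outcome measurement to each of \(B\) copies in turn.  Each
measurement may depend on earlier outcomes and on independent randomness.  This
class contains all adaptive fidelity protocols.

\begin{theorem}[Validity of the local criterion]
\label{thm:bayes}
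Under Assumption~\ref{ass:smooth}, there is \(C>0\), depending only on \(\psi\),
with the following property.  Put \(\epsilon=C\sqrt B\,R^2\).  Every \(B\)-shot
batch with information matrix \(M\) satisfies
\[
(1+\epsilon)^{-2}\Psi(M)\le\mathfrak R\le(1+\epsilon)^2\Psi(M).
\]
Moreover, \(\mathfrak R_{\rm ad}(B)\ge\Pfrac(B)/(1+CR)\).  For \(B\ge r\), the
batch of Algorithm~\ref{alg:exact} therefore satisfies
\[
\mathfrak R\le(1+CR)(1+\epsilon)^2\,\mathfrak R_{\rm ad}(B).
\]
\end{theorem}

\begin{proof}
Constants \(C_i\) depend only on \(\psi\).  The success probability
\(p_w(b)=|\langle\phi(\pi/4,w),\psi(b)\rangle|^2\) has \(p_w(0)=1/2\),
\(\nabla p_w(0)=w\), and a Hessian bounded uniformly in \(w\) and \(b\).

\emph{Upper bound.}
Let \(W\) have one column \(w_t\) for each shot, so that \(WW^T=M\).  Subtracting
\(1/2\) from the binary outcomes gives \(Y=W^Tb+\zeta+\xi\), where
\(|\zeta_t|\le C_1\norm b^2\), \(\E[\xi\mid b]=0\), and
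\(\E[\xi\xi^T\mid b]\preceq I/4\).  With \(P=\Lambda+M\), the estimator
\(\widehat b=P^{-1}WY\) has error
\[
\widehat b-b=P^{-1}(W\xi-\Lambda b)+P^{-1}W\zeta.
\]
Since \(\E bb^T=\Lambda^{-1}/4\), the first term has mean squared \(Q\)-seminorm
at most \(\Psi(M)/4\).  Since \(\E\norm b^4\le3R^4\), the second has mean squared
seminorm at most
\[
\Tr(QP^{-1}MP^{-1})\,\E\norm\zeta^2\le3C_1^2BR^4\,\Psi(M).
\]
Minkowski's inequality gives the upper bound when \(C\ge2\sqrt3\,C_1\).

\emph{A lower bound for any protocol.}
By conditioning on its independent randomness, we may take the protocol to be
deterministic.  For an effect \(0\preceq\Pi\preceq I\), put
\(p(b)=\langle\psi(b),\Pi\psi(b)\rangle\) and
\[
g(b)=\frac{\nabla p(b)}{2\sqrt{p(b)\{1-p(b)\}}},
\]
with \(g=0\) where \(p\in\{0,1\}\).  We have
\(\partial_vp=2\operatorname{Re}\langle\partial_v\psi,(\Pi-p)\psi\rangle\).  The
vector \((\Pi-p)\psi\) is orthogonal to \(\psi\) and has squared norm at most
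\(p(1-p)\).  As \(G\) is Lipschitz, it follows that
\begin{equation}
\norm{g(b)}^2\le\norm{G(b)}_{\rm op}\le1+C_2\norm b.
\label{eq:score}
\end{equation}
Let \(g_t\) belong to the \(t\)th measurement, and put
\(\overline M=\E\sum_tg_tg_t^T\).  The joint density of \(b\) and the finitely
many outcomes is continuously differentiable in \(b\), and its gradient vanishes
at its zeros.  Its score \(\sigma\) is \(-\Lambda_0b\) plus the scores of the
individual shots, which are martingale differences given \(b\).  Hence
\(\E\sigma\sigma^T=4(\Lambda+\overline M)\).  Integration by parts gives
\(\E(\widehat b-b)\sigma^T=I\) for every estimator.  Cauchy--Schwarz now yields
the van Trees inequality \cite{gl},
\[
4\,\E(\widehat b-b)(\widehat b-b)^T\succeq(\Lambda+\overline M)^{-1}.
\]
Four times the Bayes risk is thus at least \(\Psi(\overline M)\).

By \eqref{eq:score}, \(\Tr\overline M\le B(1+C_2R)\).  So
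\(\Lambda+\overline M\preceq(1+C_2R)(\Lambda+M')\) for some \(M'\succeq0\) of
trace \(B\).  This proves the adaptive bound when \(C\ge C_2\).

\emph{Lower bound for a batch.}
Here \(g_t(0)=w_t\).  The function \(g_t\) is uniformly Lipschitz on a fixed ball
where \(1/4\le p_{w_t}\le3/4\), and it is bounded everywhere because \(G\) is.
Thus \(\Delta_t=g_t-w_t\) satisfies \(\norm{\Delta_t}\le C_3\norm b\).  Since
\(I\preceq R^2\Lambda_0\), we obtain, for \(C\ge2C_3\),
\[
\E\sum_t\Delta_t\Delta_t^T\preceq C_3^2BR^2I\preceq\epsilon^2\Lambda.
\]
Also
\(g_tg_t^T\preceq(1+\epsilon)w_tw_t^T+(1+\epsilon^{-1})\Delta_t\Delta_t^T\).
Hence \(\Lambda+\overline M\preceq(1+\epsilon)^2(\Lambda+M)\), which proves the
lower bound.  The last claim follows from Corollary~\ref{cor:zero}.
\end{proof}

\begin{remark}[Scope of the comparison]
As \(BR^4\to0\), formula \eqref{eq:exact} gives the optimal Bayes risk of
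\((B,K)\)-batches to first order, and feedback gives no first-order gain over
Algorithm~\ref{alg:exact}.  The error \(\epsilon\) can exceed the relative gaps in
Theorems~\ref{thm:worst}, \ref{thm:fixed}, and \ref{thm:correlated}.  Their
constants are claimed only for the local criterion.
\end{remark}

\section{Worked Examples}

We close with four cases that can be checked by hand.

\paragraph{Two shots.}
For \(Q=\diag(4,1)\), \(\Lambda=I\), and \(B=2\), Hay and Sharon exhibit mixed
probes of value \(9/4\), against the spectral value \(7/3\).  Here
\(s^\star=(5/3,1/3)\succ(1,1)\), so \(9/4\) is the optimum.  By
Theorem~\ref{thm:worst}, the largest ratio for this prior and budget, in any
dimension \(d\ge2\), is \(8-4\sqrt3\approx1.072\).  It is attained at
\(Q=\diag(6,2,0,\ldots,0)\), where \(\Pspec=4\) and \(\Pall=2+\sqrt3\).

\paragraph{Too few settings.}
Let \(Q=I_d\) and \(\Lambda=aI_d\), and let \(K<d\) divide \(B\).  The objective in
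\eqref{eq:exact-diagonal} is symmetric and convex, so it is minimized at
\(\beta(B,K)\).  Thus
\[
\Pall(B,K)=\Pspec(B,K)=\frac K{a+B/K}+\frac{d-K}a.
\]
The fractional lower bound tends to zero as \(B\) grows, so it cannot certify this
equality.

\paragraph{One correlated nuisance coordinate.}
Let \(Q=\diag(1,0)\) and
\(\Lambda=\bigl(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\bigr)\).  Then
\(\Pspec(B)=1/(B+1)\), while the single probe along \((B+1,-1)^T\) attains
\(\Pall(B)=(B+1)/(B^2+3B+1)\).  The gap is asymptotic to \(B^{-2}\), in agreement
with \(\kappa=L=1\).

\paragraph{The six-qubit benchmark.}
The Schmidt-spectrum experiments of \cite{hs} use \(\nu=4\) and isotropic prior
precisions of at least \(20000\), so \(a\ge5000\).  For those priors,
Corollary~\ref{cor:uniform} gives \(\Pspec(B,K)/\Pall(B,K)<1+10^{-8}\) for every
task, every budget, and every setting limit.

\end{document}
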